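# A Short Proof of Efficient Exploration for Reinforcement Learning Using Unsupervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Wang, Yin, Du and Yang (2020) showed that a block Markov decision process can be learned from polynomially many trajectories by combining an unsupervised learning oracle with a tabular reinforcement learning (RL) algorithm. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The original analysis tracks the discovery of latent states one by one. Ours considers only the first level at which a trajectory can go wrong. It needs no lower bounds on visitation probabilities and no state-by-state error bounds. It also shows that $H+1$ retraining rounds per episode suffice for horizon $H$, whatever the number of latent states.

## 1 Introduction

An RL agent that sees images or text cannot explore by visiting every observation. A common remedy is to compress observations into a few abstract states without supervision, and to explore those states instead (Tang et al., 2017). Feng et al. (2020) gave this remedy a general guarantee: if the unsupervised learner and the tabular algorithm both have polynomial sample complexity, then so does a suitable combination of the two.

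Their proof is considerably more involved than this statement. It turns sample counts into lower bounds on the probability of visiting a latent state, turns those into error bounds conditional on the state, and turns those back into counts. A three-way case analysis then shows that each round of retraining either confirms a new state or has already reached the required accuracy. This leads us to ask:

> *Can the guarantee be proved **without tracking the discovery of latent states**?*

**Our Contributions.**

- We prove Theorem 1 of Feng et al. (2020) for their unmodified algorithm. A single first-error argument replaces the state-by-state estimates and the case analysis. The only external tool is Hoeffding's inequality.
- The proof allows any number $J\ge H+1$ of retraining rounds per episode. The original uses $J=(H+1)|\mathcal S|+1$, where $\mathcal S$ is the latent state space.
- We account for two dependencies that the original proof does not address. Stored test examples influence later training data. Also, the names of the latent states are chosen during the run, so the tabular algorithm does not face an MDP fixed in advance. Each dependency costs one union bound.

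**Main Challenge and Our Technique.** A decoder is accurate on the policies that produced its training data, but we need it to be accurate on the new policy that it induces. Consider the first level $h$ at which a trajectory of the episode's last policy goes wrong. Before level $h$, that policy acts exactly like the policy of the episode's $h$-th round. So the probability of first going wrong at level $h$ can be computed under the $h$-th policy. There it is small, because every later decoder was trained on that policy. Summing over $h$ finishes the argument.

## 2 Related Work

Tabular algorithms with polynomial sample complexity go back to Kearns and Singh (2002), whose analysis compares two processes up to their first exit from a known set. Du et al. (2019) introduced the block model and learned it under identifiability and reachability assumptions. Amortila et al. (2024) give reductions from rich observations to general latent algorithms. Their reductions use hindsight access to latent states or self-predictive models, which are not available here.

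Our level-by-level argument adapts the idea behind forward training in imitation learning (Ross and Bagnell, 2010). Here it appears only in the analysis, since the algorithm retrains every level in every round. Our union bounds use the description-length argument of adaptive data analysis (Dwork et al., 2015, Section 2.3).

The closest work is Feng et al. (2020), which contains the only earlier proof of the theorem that we know. The algorithm and the theorem are theirs. So are the plan of simulating the tabular algorithm, the use of majorities to preserve labels, and the final amplification step. We use none of their lemmas.

## 3 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and use natural logarithms. Hoeffding's inequality (Hoeffding, 1963) concerns the mean $\bar Y$ of $m$ i.i.d. variables in $[0,c]$. For $a>0$, each of the events $\bar Y\ge \mathbb E\bar Y+a$ and $\bar Y\le \mathbb E\bar Y-a$ has probability at most $e^{-2ma^2/c^2}$.

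**Block Markov Decision Process.** A block MDP (BMDP) $\mathcal M$ has a horizon $H$, a finite action set $\mathcal A$, and a latent state space $\mathcal S$ of size $S$. The states at level $h\in[H+1]$ lie in $\mathcal S_h\subseteq\mathcal S$; one may take $\mathcal S_h=\mathcal S$. An episode starts at a fixed state $s_1$. At level $h$ the agent sees an observation $x_h\sim q(\cdot\mid s_h)$, but not $s_h$. If $h\le H$, it chooses $a_h$, receives $r(h,s_h,a_h)\in[0,1]$, and moves to $s_{h+1}\sim p_h(\cdot\mid s_h,a_h)$.

Different states emit from disjoint sets, so $s_h=f_h(x_h)$ for an unknown true decoder $f=(f_h)_h$. Revealing the states gives the *underlying MDP* $\mathcal M'$. In the analysis, trajectories include their latent states.

A *relabeling* is a tuple $\alpha=(\alpha_h)_{h\in[H+1]}$, where $\alpha_h$ permutes $\mathcal S_h$. The number of relabelings is at most
$$R:=(S!)^{H+1}.$$
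We write $\mathcal M'_\alpha$ for $\mathcal M'$ with its states renamed by $\alpha$.

**Policy.** The value of a policy is its expected total reward. A policy is $\varepsilon$-optimal if its value is within $\varepsilon$ of the optimum. By backward induction, $\mathcal M$ and all the $\mathcal M'_\alpha$ have the same optimal value. A tabular policy $\pi$ and a decoder $\hat f$ define the policy $\pi\circ\hat f$, which plays $\pi(h,\hat f_h(x_h))$. In particular, running $\pi\circ\alpha\circ f$ on $\mathcal M$ amounts to running $\pi$ on $\mathcal M'_\alpha$.

A policy enters the law of a trajectory only through the product of its action probabilities. This gives the following fact.

> **(Agreement)** Let $W$ be a set of prefixes $(s_1,x_1,a_1,\dots,s_h,x_h)$. Suppose two policies prescribe the same action distributions at $x_1,\dots,x_{h-1}$ for every prefix in $W$. Then their laws coincide on $W$.

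## 4 The Framework for Unsupervised Reinforcement Learning

We restate the assumptions and algorithms of Feng et al. (2020).

### 4.1 Unsupervised Learning Oracle and Tabular RL Algorithm

**Definition 1 (Oracle $\mathcal{ULO}$).** At level $h$, the oracle receives $m$ i.i.d. observations from $\sum_s\mu(s)q(\cdot\mid s)$, where $\mu$ is any distribution on $\mathcal S_h$. It returns a function $\hat f$ with values in $\mathcal S_h$. With probability at least $1-\delta$, some permutation $\beta$ satisfies
$$\Pr_{s\sim\mu,\;x\sim q(\cdot\mid s)}\big[\hat f(x)\ne\beta(s)\big]\le g(m,\delta),$$
where $g(m,\delta)\to0$ as $m\to\infty$. We write $g^{-1}(\eta,\delta)$ for the least $m_0$ such that $g(m,\delta)<\eta$ for all $m>m_0$.

**Definition 2 ($(\varepsilon,\delta)$-correct algorithm).** In each episode, a tabular algorithm $\mathscr A$ proposes a policy and receives one trajectory of it. It is $(\varepsilon,\delta)$-correct with sample complexity $K$ if, on every MDP of the given size, its output after $K$ episodes is $\varepsilon$-optimal with probability at least $1-\delta$.

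If $\mathscr A$ stops early, we let it repeat its output. On input that no MDP could produce, it may propose arbitrary policies.

### 4.2 The Framework and Its Guarantee

**Algorithm 1.** Let $N=\lceil\log(2/\delta)/2\rceil$ and $L=\lceil 9H^2\log(2N/\delta)/(2\varepsilon^2)\rceil$.

1. For each repetition $n\in[N]$, restart $\mathscr A$ and do the following.
   - For $k=1,\dots,K$, get $\pi^k$ from $\mathscr A$, call TSR on $\pi^k$, and give the returned trajectory $\tau^k$ to $\mathscr A$.
   - Call TSR on the output $\pi^{K+1}$ of $\mathscr A$. Let $\phi^n$ be $\pi^{K+1}$ composed with the returned decoder.
2. Run each $\phi^n$ for $L$ episodes, and output one with the highest average return.

The trajectory sampling routine TSR has a batch size $B$ and a threshold $\theta$. Between calls it keeps a policy set $\Pi$, stored example sets $\mathcal D_{h,\ell}$, and a current decoder $\hat f$. Initially $\Pi$ is empty, nothing is stored, and $\hat f$ is arbitrary. Examples are counted with multiplicity.

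**Algorithm 2 (TSR on $\pi=\pi^k$).** For rounds $i=1,\dots,J$:

1. Add $\pi\circ\hat f$ to $\Pi$.
2. Draw $((k-1)J+i)B$ training trajectories, each from an independent uniform member of $\Pi$. Draw $B$ test trajectories from $\pi\circ\hat f$.
3. Apply $\mathcal{ULO}$ to the training observations at each level, obtaining $\tilde f$. Set $\hat f\leftarrow\mathrm{FixLabel}(\tilde f)$.
4. For each pair $(h,\ell)$ not yet stored, collect the level-$h$ test observations $x$ with $\hat f_h(x)=\ell$. If there are at least $\theta B$, *store* the pair, with these observations as $\mathcal D_{h,\ell}$.

Then draw one trajectory of $\pi\circ\hat f$. Return its decoded states, actions and rewards, together with $\hat f$.

**Algorithm 3 (FixLabel).** Go through the stored pairs $(h,\ell)$ in turn. If the current $\tilde f_h$ gives one label $\ell'$ to more than $3/5$ of $\mathcal D_{h,\ell}$, swap the outputs $\ell$ and $\ell'$ of $\tilde f_h$. Return the resulting decoder.

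**Theorem 1.** *Suppose that $g^{-1}(\eta,\delta_1)=\mathrm{poly}(S,1/\eta,\log(1/\delta_1))$ for all $\eta,\delta_1\in(0,1)$. Suppose also that, for all $\varepsilon,\delta_2\in(0,1)$, the algorithm $\mathscr A$ is $(\varepsilon,\delta_2)$-correct with sample complexity $\mathrm{poly}(S,|\mathcal A|,H,1/\varepsilon,\log(1/\delta_2))$. Let $\varepsilon,\delta\in(0,1)$ and $J\ge H+1$. With the parameters of Appendix A, Algorithm 1 uses*
$$\mathrm{poly}\big(S,|\mathcal A|,H,J,1/\varepsilon,\log(1/\delta)\big)$$
*trajectories, and its output is $\varepsilon$-optimal for $\mathcal M$ with probability at least $1-\delta$.*

The case $J=(H+1)S+1$ is Theorem 1 of Feng et al. (2020). The complete proof is in Appendix A.

## 5 Conclusion

The guarantee for exploration with an unsupervised learning oracle follows from a level-by-level argument: the $h$-th round of retraining takes care of level $h$. We have not optimized the polynomial, and we do not claim that it improves on the original one.

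## A Proofs for the Main Result

Lemma 1 collects the estimates on the training and test data. Lemma 2 shows by counting that a stored label never changes its meaning. Lemma 3 is the first-error argument. Proposition 1 compares one repetition with a true run of $\mathscr A$, and the theorem follows by amplification.

**Parameters.** Run $\mathscr A$ with accuracy $\varepsilon/4$ and failure probability $1/(40R)$, and let $K\ge1$ be its sample complexity. Algorithm 1 then has $T=N(K+1)J$ rounds in total. Put
$$\rho=\frac{\varepsilon}{40KH},\qquad \theta=\frac{\rho}{(H+1)(2S+J)},\qquad \delta_1=\frac{\delta}{8(H+1)T}.$$
Feng et al. write the threshold as $\theta=3\epsilon\log(1/\delta_1)$, so this also fixes their parameter $\epsilon$. Let $B$ be the least integer with
$$B>\max\left\{g^{-1}\Big(\frac{\theta}{10(H+1)T},\,\delta_1\Big),\ \ \frac{50}{\theta^2}\log\frac{32ST^2R^T}{\delta}\right\}.\tag{1}$$
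Since $\log R\le(H+1)S\log S$, the quantities $K$, $T$, $1/\theta$ and $B$ are polynomially bounded. So is the number of trajectories, which is at most $T((T+1)B+1)+NL$.

**Notation for a run.** We give an independent random seed to each trajectory, each oracle call and each restart of $\mathscr A$. Number the rounds $t=1,\dots,T$ consecutively across all calls, and let $f^0$ be the initial decoder. For round $t$, define the following.

- $P_t$ is the trajectory law of the policy $\pi\circ f^{t-1}$, which is added to $\Pi$ and generates the test batch.
- $\tilde f^t$ is the oracle's output. The relabeling $\beta^t$ minimizes its error at each level under the training distribution, with ties broken by a fixed rule.
- $\sigma^t$ is the relabeling applied by FixLabel. The new decoder is $f^t=\sigma^t\circ\tilde f^t$, and we put $\alpha^t=\sigma^t\circ\beta^t$.
- $E_t$ is the set of trajectories with $f^t_h(x_h)\ne\alpha^t_h(s_h)$ for some $h$. Equivalently, $\tilde f^t_h(x_h)\ne\beta^t_h(s_h)$ for some $h$.

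Let $\mathcal G_w$ be the event that the following hold for all $u\le t\le w$:

- **(a)** $P_u(E_t)\le\theta/10$.
- **(b)** Fewer than $\theta B/5$ test trajectories of round $u$ lie in $E_t$.
- **(c)** $P_u\big(f^u_h(x_h)=\ell\big)\le2\theta$ for every pair $(h,\ell)$ not stored by the end of round $u$.

These events decrease with $w$, and $\mathcal G_w$ is determined by the end of round $w$.

**Lemma 1.** $\Pr[\mathcal G_T]\ge1-\delta/4$.

*Proof.* Given the past, each round's training trajectories are i.i.d., and there are at least $B$ of them. So, except with probability $(H+1)T\delta_1=\delta/8$, every oracle call has error at most $\theta/(10(H+1)T)$. For $u\le t$, the law $P_u$ has weight at least $1/T$ in the training distribution of round $t$. Summing over levels gives (a).

Given (a), both (b) and (c) follow if, in every test batch $u$, the events $E_t$ (for $t\ge u$) and $\{f^u_h(x_h)=\ell\}$ have frequencies differing by less than $\theta/10$ from their $P_u$-probabilities. For (c), note that an unstored pair has frequency below $\theta$. There are at most $T(T+(H+1)S)\le2ST^2$ such estimates.

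Fix any sequence of $T$ relabelings, and consider the modified run that applies them in place of FixLabel. In that run the test data affect no policy or decoder. Conditional on all seeds except those of the test trajectories, the laws $P_u$ and the events above are fixed, and batch $u$ is i.i.d. from $P_u$. By Hoeffding's inequality, some estimate fails with probability at most $4ST^2e^{-B\theta^2/50}$.

For every value of the seeds, the real run coincides with one of these at most $R^T$ modified runs, namely the one given by $(\sigma^1,\dots,\sigma^T)$. So some estimate fails in the real run with probability at most $4ST^2R^Te^{-B\theta^2/50}$, which is at most $\delta/8$ by (1). ∎

**Lemma 2.** *On $\mathcal G_w$, if $(h,\ell)$ is stored in round $u$, then the state $(\alpha^t_h)^{-1}(\ell)$ is the same for all $u\le t\le w$.*

*Proof.* Fix $h$. For a label $\ell$ stored in round $u$, call $o(\ell)=(\alpha^u_h)^{-1}(\ell)$ its owner. We use induction on $t$. The labels stored before round $t$ have distinct owners, since $o(\ell)=(\alpha^{t-1}_h)^{-1}(\ell)$ for each of them.

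Take such a label $\ell$, stored in round $u$. We have $|\mathcal D_{h,\ell}|\ge\theta B$. By (b), fewer than $2\theta B/5$ of its members come from trajectories in $E_u\cup E_t$. The others have latent state $o(\ell)$ and are mapped by $\tilde f^t_h$ to $\beta^t_h(o(\ell))$. They make up more than $3/5$ of $\mathcal D_{h,\ell}$.

During FixLabel, let $\gamma$ be $\beta^t_h$ followed by the swaps made so far. When $\ell$ is processed, its majority label is therefore $\gamma(o(\ell))$, and the swap makes $\gamma(o(\ell))=\ell$. A later swap exchanges another stored label $\ell'$ with $\gamma(o(\ell'))$. Neither equals $\ell$, because the owners are distinct. At the end $\gamma=\alpha^t_h$, so $\alpha^t_h(o(\ell))=\ell$. ∎

Now consider a call of TSR with input $\pi$ and rounds $b+1,\dots,b+J$. Say that level $h$ of a trajectory is *settled* for this call if

1. the pair $\big(h,f^{b+h}_h(x_h)\big)$ is stored by the end of round $b+h$, and
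2. $f^t_h(x_h)=\alpha^t_h(s_h)$ for all $b+h\le t\le b+J$.

Round $b+h$ belongs to the call because $J\ge H+1$. At a settled level, the label $\alpha^{b+h}_h(s_h)$ is stored by round $b+h$, so by Lemma 2 it remains the label of $s_h$. Hence, on $\mathcal G_w$ with $w\ge b+J$, every settled level satisfies
$$f^{b+h}_h(x_h)=\dots=f^{b+J}_h(x_h)=\alpha^w_h(s_h).\tag{2}$$

**Lemma 3.** *Fix a history through round $b+J$ on which $\mathcal G_{b+J}$ holds. With probability at least $1-\rho$, a fresh trajectory of $\pi\circ f^{b+J}$ has all its levels settled.*

*Proof.* Let $W_h$ be the event that $h$ is the first unsettled level. It depends only on the prefix ending at $x_h$. On $W_h$, equation (2) shows that $f^{b+h-1}$ and $f^{b+J}$ agree at all levels before $h$. By (Agreement), the probability of $W_h$ under $\pi\circ f^{b+J}$ equals $P_{b+h}(W_h)$.

Under $P_{b+h}$, condition 1 fails at level $h$ with probability at most $2S\theta$, by (c). Condition 2 fails with probability at most $\sum_{t=b+h}^{b+J}P_{b+h}(E_t)\le J\theta$, by (a). Summing over $h$ gives $(H+1)(2S+J)\theta=\rho$. ∎

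**Proposition 1.** *Let $w$ be the last round of repetition $n$. Conditional on the earlier repetitions, the probability that $\mathcal G_w$ holds and $\phi^n$ is not $\varepsilon/3$-optimal is at most $1/20$.*

*Proof.* For each relabeling $\alpha$, define an *ideal run* that uses this repetition's seeds for $\mathscr A$ and for $\tau^1,\dots,\tau^K$, but acts and decodes with $\alpha\circ f$. This is a true run of $\mathscr A$ on the fixed MDP $\mathcal M'_\alpha$. Except with probability $R\cdot\frac1{40R}=\frac1{40}$, every ideal run outputs a policy that is $\varepsilon/4$-optimal for its MDP.

Next, apply Lemma 3 just before each real $\tau^k$ is drawn. Since $\mathcal G_w$ implies every earlier $\mathcal G_t$, the probability that $\mathcal G_w$ holds and one of $\tau^1,\dots,\tau^K$ has an unsettled level is at most $K\rho\le1/40$.

Suppose that $\mathcal G_w$ holds and neither exception occurs, and take $\alpha=\alpha^w$. By (2), every observation $x_h$ in every $\tau^k$ is decoded as $\alpha_h(s_h)$. By induction over episodes and levels, the real run and the ideal run for $\alpha$ take the same actions and give $\mathscr A$ the same data. Hence $\pi^{K+1}\circ\alpha\circ f$ is $\varepsilon/4$-optimal for $\mathcal M$.

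By (2), this policy agrees with $\phi^n=\pi^{K+1}\circ f^w$ along every trajectory whose levels are all settled for the last call. By Lemma 3 and (Agreement), the two values differ by at most $H\rho\le\varepsilon/40$. So $\phi^n$ is $\varepsilon/3$-optimal. ∎

*Proof of Theorem 1.* Apply Proposition 1 to the repetitions in turn. The probability that $\mathcal G_T$ holds and no $\phi^n$ is $\varepsilon/3$-optimal is at most $20^{-N}\le\frac12e^{-2N}\le\delta/4$. Together with Lemma 1, this shows that some $\phi^{n^*}$ is $\varepsilon/3$-optimal with probability at least $1-\delta/2$.

Condition on such a list of candidates. By Hoeffding's inequality, except with probability $Ne^{-2L\varepsilon^2/(9H^2)}\le\delta/2$, the evaluation step underestimates $\phi^{n^*}$ by at most $\varepsilon/3$ and overestimates every other candidate by at most $\varepsilon/3$. The selected policy is then $\varepsilon$-optimal. The number of trajectories was bounded after (1). ∎

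*Remark.* We let TSR keep its memory across repetitions. If that memory is instead erased whenever $\mathscr A$ restarts, the same proof applies, with $u$ and $t$ taken from a common repetition in the definition of $\mathcal G_w$ and in Lemma 2.
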